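# On the Exact Error Floor of Low-precision Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding errors can keep stochastic gradient descent (SGD) away from the minimum of the loss. For normalized SGD on quasi-convex Hölder losses, Cacciola et al. (2023) bounded the resulting error floor by $\eta/2+\sigma^2/(2\eta)$, where $\eta$ is the step size and $\sigma^2$ is the variance of the i.i.d. errors. We determine how far this bound can be improved. For coercive losses, we bound the floor by a variational formula that depends on the errors only through their support. The formula is exact whenever two directions are free of errors. It shows that the earlier bound is optimal under moment assumptions in every dimension $d\ge3$. For errors of norm at most $S$, however, the floor stays bounded as $\eta\to0$. We find its worst case for all step sizes up to a factor $1+O(1/d)$, and we find it exactly for symmetric errors. We also show that the earlier bound is the threshold at which the worst-case waiting time changes from polynomial to exponential.

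## 1 Introduction

Deep learning models are increasingly trained in number formats with few bits. Both the gradient and the weight update are then inexact, and one would like to know which loss values remain within reach. Cacciola et al. (2023, Theorem 4.3) studied this question for normalized SGD on quasi-convex losses with Hölder parameters $p$ and $L$. For centered i.i.d. errors of total variance $\sigma^2$ per update, they proved

$$\liminf_{k\to\infty} f(w_k)\le f^*+L\Gamma_0^p\quad\text{a.s.},\qquad \Gamma_0=\frac\eta2+\frac{\sigma^2}{2\eta}.\tag{1}$$

The error in the weight update does not shrink with $\eta$. The bound therefore diverges as $\eta\to0$, which leads to a positive optimal step size.

We ask for the smallest number $\Gamma$ that can replace $\Gamma_0$. For coercive losses and $d\ge3$, its worst-case values are as follows.

| Assumption on the errors | Worst case of $\Gamma-\eta/2$ |
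|---|---|
| variance $\sigma^2$ | $\sigma^2/(2\eta)$ |
| norm at most $S$ | $(1+O(1/d))\,S\sqrt d\,\Phi(\eta\sqrt d/S)$ |
| symmetric, variance $\sigma^2$ | $\min\{\sigma/2,\ \sigma^2/(2\eta)\}$ |

Here $\Phi$ is an explicit function bounded by $1/\sqrt{12}$. All three values come from one formula for $\Gamma$. The lower bounds hold at every iteration and for every realization of the errors. We also show that the levels between $\Gamma$ and $\Gamma_0$, although reached almost surely, can take exponentially long to reach.

Section 2 reviews earlier work and Section 3 fixes the setting. The theorems are stated in Section 4 and evaluated in Section 5. Section 6 concludes, and the proofs are in the supplementary materials.

## 2 Related works

Kiwiel (2001) analyzed subgradient methods for quasi-convex functions. Hu et al. (2015) allowed bounded perturbations, and Hu et al. (2016) allowed random quasi-subgradients. Hu et al. (2019) obtained rates for coercive losses with sharp minima. Cacciola et al. (2023) added the error in the weight update. We know of no earlier matching lower bound for (1), nor of an improvement of it. Similar bounds on the lower limit are classical for incremental convex methods, where the bound for the cyclic order is tight up to constants (Bertsekas, 2015).

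Other lower bounds concern different criteria. Yang et al. (2019) bound the limiting mean square error of low-precision SGD on a quadratic from below. Zamani and Glineur (2023) find the exact last-iterate error of the deterministic subgradient method. Beretta et al. (2026) find its expected stochastic counterpart up to constants, and Grimmer and Shen (2026) give exact bounds for smooth convex SGD. A lower bound on an expected error still allows occasional good iterates. A lower bound for (1) must exclude them.

We borrow three general ideas. Inequality (3) below is a sub-action inequality of ergodic optimization (Jenkinson, 2019), to which we add a convexity constraint. Our upper bound uses a largest invariant set, as in viability theory (Aubin, 1991). Our lower bound stores a running payoff in one coordinate, as in the passage from mean-payoff games to energy games (Bouyer et al., 2008). The main work is to realize this mechanism by the gradient of a quasi-convex loss and to solve the resulting variational problem.

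## 3 Preliminaries

### 3.1 Quasi-convexity

A function $f:\mathbb R^d\to\mathbb R$ is quasi-convex if its sublevel sets are convex. A vector $g$ is a quasi-subgradient at $w$ if $\langle g,w'-w\rangle\le0$ whenever $f(w')<f(w)$. We write $f^*$ for the minimum, $\Omega^*$ for the set of minimizers, and $w^*$ for any minimizer. Fix $p,L>0$.

**Definition 3.1.** A loss $f$ is *admissible* if it is continuous, quasi-convex, coercive (it tends to $\infty$ as $\|w\|\to\infty$), and satisfies the Hölder condition $f(w)-f^*\le L\operatorname{dist}(w,\Omega^*)^p$.

### 3.2 Rounding errors

We use the additive model of Cacciola et al. (2023), with gradient error $r_k$ and update error $s_k$:

$$w_{k+1}=w_k-\eta(g_k+r_k)+s_k=w_k-\eta g_k+\xi_k.\tag{2}$$

The point $w_0$ is deterministic. The vector $g_k$ is a unit quasi-subgradient at $w_k$, possibly random and dependent on the past. The total error $\xi_k=s_k-\eta r_k$ has a fixed law $\mu$ and is independent of the history $\mathcal F_k$ generated by $w_0,g_0,\dots,w_k,g_k$.

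The law $\mu$ has mean zero, support $A$, and finite variance $\sigma^2=\mathbb E\|\xi_k\|^2$. For uncorrelated errors with $\mathbb E\|r_k\|^2=d\sigma_r^2$ and $\mathbb E\|s_k\|^2=d\sigma_s^2$, we have $\sigma^2=d\sigma_s^2+\eta^2d\sigma_r^2$. We say that $\mu$ has *two exact directions* if $d\ge3$ and $A$ lies in a subspace of dimension $d-2$.

**Definition 3.2.** The *error floor* $\Gamma(\mu,\eta)$ is the least $B\ge0$ such that $\liminf_k f(w_k)\le f^*+LB^p$ almost surely, for every admissible loss, starting point and choice of quasi-subgradients.

Let $T_B$ be the first $k$ with $f(w_k)\le f^*+LB^p$. We recall two standard facts. First, as in Kiwiel (2001),

$$f(w)>f^*+LB^p\quad\Longrightarrow\quad\langle g,w-w^*\rangle\ge B\tag{F1}$$

for every unit quasi-subgradient $g$ at $w$, because $f(w^*+Bg)<f(w)$. Second,

$$\mathbb E\big[\|w_{k+1}-w^*\|^2\mid\mathcal F_k\big]=\|w_k-w^*\|^2-2\eta\big(\langle g_k,w_k-w^*\rangle-\Gamma_0\big).$$

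Optional stopping and (F1) give

$$\mathbb E\,T_B\le\frac{\|w_0-w^*\|^2}{2\eta(B-\Gamma_0)}\qquad\text{for }B>\Gamma_0.\tag{F2}$$

Applying this conditionally from every time onward proves (1).

## 4 Main results

### 4.1 Analysis for a given error law

**Definition 4.1.** A function $W:\mathbb R^d\to\mathbb R$ is a *certificate of value $\gamma$* if $W+\|\cdot\|^2/(2\eta)$ is convex and

$$W(z-a)+\gamma\le W(z)+\|z\|\qquad\text{for all }z\in\mathbb R^d,\ a\in A.\tag{3}$$

Let $\beta(A,\eta)$ be the supremum of the values of all certificates.

The choice $W=0$ gives $\beta\ge0$. Averaging (3) over $\mu$ at $z=0$ and using Jensen's inequality gives $\beta\le\sigma^2/(2\eta)$. One may compute $\beta$ in any subspace containing $A$, since certificates can be restricted to the subspace or composed with the orthogonal projection onto it.

**Theorem 4.1.** *For every $\mu$ and $\eta$,*

$$\Gamma(\mu,\eta)\le\frac\eta2+\beta(A,\eta).$$

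*Equality holds if $\mu$ has two exact directions. In that case, for every $0<B<\eta/2+\beta(A,\eta)$, there are an admissible loss with a unique minimizer, a starting point and a rule $g_k=g(w_k)$ such that*

$$f(w_k)>f^*+LB^p\quad\text{for all }k\text{ and all sequences }\xi_0,\xi_1,\ldots\in A.$$

The proof is in Sections 7.1–7.3.

**Remark.** The example does not exploit the freedom of choosing quasi-subgradients on a plateau. Near every iterate, the loss is a maximum of $C^1$ functions with nonzero gradients, and $g_k$ is the normalized gradient of an active one.

The next result identifies the role of $\Gamma_0$ when it exceeds the floor.

**Theorem 4.2.** *Let $\mu$ have bounded support and two exact directions, and let $0<B<\Gamma_0$. There is $c>0$ such that, for every large $M$, some admissible loss, rule $g_k=g(w_k)$ and starting point with $\|w_0-w^*\|\le M$ satisfy*

$$\mathbb P(T_B\le K)\le Ke^{-cM^2}\qquad\text{for all }K.$$

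The proof is in Section 7.4. For such laws, the worst case from distance $M$ thus has three regimes:

- For $B>\Gamma_0$, the level is reached in expected time $O(M^2)$.
- For $\Gamma<B<\Gamma_0$, it is reached almost surely, but this can take time $e^{\Omega(M^2)}$.
- For $B<\Gamma$, it may never be reached.

### 4.2 Analysis for classes of errors

We begin with the assumptions of (1).

**Theorem 4.3.** *Let $d\ge3$. Over all centered, uncorrelated errors with $\mathbb E\|r_k\|^2=d\sigma_r^2$ and $\mathbb E\|s_k\|^2=d\sigma_s^2$,*

$$\sup\Gamma(\mu,\eta)=\frac\eta2(1+d\sigma_r^2)+\frac{d\sigma_s^2}{2\eta}=\Gamma_0.$$

The proof is in Section 7.5. Minimizing over $\eta$ gives the following.

**Corollary 4.3.1.** *For $\sigma_s>0$, the step size $\sqrt{d\sigma_s^2/(1+d\sigma_r^2)}$ of Cacciola et al. (2023) minimizes the true worst-case floor. The minimum is $\sqrt{d\sigma_s^2(1+d\sigma_r^2)}$.*

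The proof of Theorem 4.3 uses rare large errors, whereas rounding errors are bounded. To treat bounded errors, define

$$\Phi(t)=\begin{cases}\dfrac1{\sqrt{12}},&0<t\le\dfrac1{\sqrt3},\\[2mm]\dfrac{1+9t^2}{18t(1+t^2)},&t\ge\dfrac1{\sqrt3}.\end{cases}$$

This function is continuous and nonincreasing. Its derivative on the second branch is $-(1-3t^2)^2/[18t^2(1+t^2)^2]$.

**Theorem 4.4.** *Let $d\ge3$, $S>0$ and $t=\eta\sqrt d/S$. Over all centered laws with $\|\xi_k\|\le S$,*

$$\Big(1-\frac4d\Big)S\sqrt d\,\Phi(t)\ \le\ \sup\Gamma(\mu,\eta)-\frac\eta2\ \le\ \Big(1+\frac2d\Big)S\sqrt d\,\Phi(t).$$

The proof is in Section 7.6.

**Remark.** For these errors, (1) gives the term $S^2/(2\eta)$. Up to $1+O(1/d)$, the best possible improvement multiplies it by $1-8/[9(1+t^2)]$ when $\eta\ge S/\sqrt{3d}$. Below this step size the term stops growing and stays at $S\sqrt{d/12}$.

Symmetry also removes the dependence on the dimension.

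**Theorem 4.5.** *Let $d\ge3$. Over all symmetric laws of variance $\sigma^2$,*

$$\max\Gamma(\mu,\eta)=\frac\eta2+\min\Big\{\frac\sigma2,\frac{\sigma^2}{2\eta}\Big\}.$$

The proof is in Section 7.7. With $\sigma^2=d\sigma_s^2+\eta^2d\sigma_r^2$, this expression increases with $\eta$ on each of the ranges $\eta\le\sigma$ and $\eta\ge\sigma$. For symmetric errors, no positive step size minimizes it.

**Remark.** The bound (1) also allows a projection onto a closed convex set $\Omega$. Our lower bounds use $\Omega=\mathbb R^d$. The upper bounds of Theorems 4.4 and 4.5 remain valid with projection if $\Omega$ contains a ball around $w^*$ of radius $(d+1)S$ or $\sigma$, respectively. See the end of Section 7.1.

## 5 Examples

### 5.1 Uniform errors

If $0\in A$, then (3) with $z=a=0$ gives $\beta=0$. The floor is then at most $\eta/2$, whatever the variance.

This applies to the test problem of Cacciola et al. (2023), where $f(w)=3\|w\|^{0.2}$, $d=40$, and the error coordinates are uniform on $[-0.1,0.1]$. At $\eta=0.01$ we have $\Gamma_0\approx6.67$, while $\Gamma\le0.005$. This does not conflict with their plots, since the lower limit is decided by runs of errors too rare to appear in a short simulation.

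### 5.2 Comparison of the classes

For $d=40$ and $\sigma=S=1$, the theorems give the following worst-case floors.

| $\eta$ | variance only | bounded | symmetric |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $0.1$ | $5.05$ | in $[1.69,1.97]$ | $0.55$ |
| $0.01$ | $50.005$ | in $[1.64,1.93]$ | $0.505$ |
| $0.001$ | $500.0005$ | in $[1.64,1.92]$ | $0.5005$ |

## 6 Conclusion

The stochastic bound for low-precision SGD cannot be improved under moment assumptions alone. For coercive losses and bounded or symmetric errors it can be improved by an unbounded factor, and we have found the limit of that improvement. The better loss values can require exponential time.

These results concern the i.i.d. additive model of rounding, and our examples are quasi-convex but not convex. We leave open the exact floor for convex losses, and for a given law without two exact directions.

# Supplementary Materials

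## 7 Proofs

### 7.1 Proof of the upper bound in Theorem 4.1

Translate so that $w^*=0$, and fix $B>\eta/2+\beta$. Define $V_0=\mathbb R^d$ and

$$V_{K+1}=\{w:\ \text{some unit }g\text{ satisfies }\langle g,w\rangle\ge B\text{ and }w-\eta g+A\subset V_K\}.$$

These sets decrease, and they are closed because the unit sphere is compact. Let $V=\bigcap_KV_K$ and $U=\{u:u+A\subset V\}$, which is also closed. By compactness again, every $w\in V$ admits a unit $g$ with $\langle g,w\rangle\ge B$ and $w-\eta g\in U$.

*The set $V$ is empty.* Otherwise $U\ne\emptyset$, and we put $W=-\operatorname{dist}(\cdot,U)^2/(2\eta)$. The function $W+\|\cdot\|^2/(2\eta)$ is a supremum of affine functions, hence convex.

Given $z$ and $a\in A$, let $u$ be a point of $U$ nearest to $z-a$. Then $w=u+a\in V$, and with the corresponding $g$,

$$\operatorname{dist}(z,U)^2\le\|w-\eta g-z\|^2\le\operatorname{dist}(z-a,U)^2-2\eta B+2\eta\|z\|+\eta^2.\tag{4}$$

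So $W$ is a certificate of value $B-\eta/2>\beta$, a contradiction.

*A uniform probability bound.* We claim that for every $K$ and every compact $\mathcal C$ disjoint from $V_K$, there is $\delta>0$ such that for all $k$, on the event $w_k\in\mathcal C$,

$$\mathbb P\big(\langle g_j,w_j\rangle<B\text{ for some }k\le j<k+K\mid\mathcal F_k\big)\ge\delta.\tag{5}$$

For $K=0$ the set $\mathcal C$ is empty. For $K\ge1$, consider the compact set

$$D=\{w-\eta g:\ w\in\mathcal C,\ \|g\|=1,\ \langle g,w\rangle\ge B\}.$$

Each $u\in D$ has $a_u\in A$ and $\rho_u>0$ such that the closed ball of radius $2\rho_u$ around $u+a_u$ misses $V_{K-1}$. Cover $D$ by finitely many open balls with centers $u$ and radii $\rho_u$. Let $\mathcal C'$ be the union of the corresponding closed balls around $u+a_u$.

If $w_k\in\mathcal C$, then either $\langle g_k,w_k\rangle<B$ or $w_k-\eta g_k\in D$. In the second case, $w_{k+1}\in\mathcal C'$ with conditional probability at least $\min_u\mu\{a:\|a-a_u\|<\rho_u\}>0$, the minimum being over the finite cover. The induction hypothesis for $\mathcal C'$ proves (5).

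*Conclusion.* By (1) and coercivity, the iterates almost surely visit a fixed compact sublevel set infinitely often. Since $V=\emptyset$, this set misses some $V_K$.

Let $E_j$ be the event that $\langle g_k,w_k\rangle<B$ for some $k\ge j$. By (5), almost surely $\mathbb P(E_j\mid\mathcal F_k)\ge\delta$ for infinitely many $k$. Lévy's zero-one law gives $\mathbb P(E_j)=1$. By (F1), $f(w_k)\le f^*+LB^p$ infinitely often. Letting $B$ decrease to $\eta/2+\beta$ completes the proof. ∎

With a projection $\mathsf P_\Omega$, replace each successor $u+a$ by $\mathsf P_\Omega(u+a)$ in this argument. Nonexpansiveness gives (4), and hence (3), for all $z\in\Omega$. The upper bounds in Sections 7.6 and 7.7 use (3) only for $\|z\|\le(d+1)S$ and $\|z\|\le\sigma$, respectively. This proves the last remark of Section 4.

### 7.2 Construction of the losses

Write $w=(x,v)$ and $v=(y,h)$, where $x,h\in\mathbb R$ and the errors act only on $y\in\mathbb R^{d-2}$. Let $\mathcal H=\{v:|h|\le\eta\}$.

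Fix $B,\epsilon>0$ and put $b=B+2\epsilon$. Fix also a function $W\ge0$ on $\mathbb R^{d-2}$ such that $W+\|\cdot\|^2/(2\eta)$ is convex. For $\theta\in[1/2,1]$, define

$$N(z)=\sqrt{\|z\|^2+\epsilon^2},\qquad F=\tfrac12\|\cdot\|^2+\eta W+\eta N,\qquad F_\theta=\theta F+(1-\theta)bN.$$

The function $F_\theta$ is strictly convex and at least $\|z\|^2/4$. Hence $\langle z,y\rangle-F_\theta(z)$ has a unique maximizer $z_\theta(y)$, which is continuous in $(\theta,y)$. With $\operatorname{sgn}0=1$, set

$$\mathbf n_\theta(v)=\frac{(z_\theta(y),\ \epsilon\operatorname{sgn}h)}{N(z_\theta(y))},\qquad\chi_\theta(v)=\langle\mathbf n_\theta(v),v\rangle-b,\qquad\mathbf n=\mathbf n_1.$$

The vectors $\mathbf n_\theta(v)$ have unit norm. Moreover,

$$\chi_\theta(v)\to\infty\quad\text{as }\|y\|\to\infty,\text{ uniformly in }\theta\text{ and }h.\tag{6}$$

Indeed, $y\in\partial F_\theta(z_\theta(y))$, and the $F_\theta$ are uniformly Lipschitz on bounded sets. So $\|z_\theta(y)\|\to\infty$, and (6) follows from $\langle z_\theta,y\rangle\ge\|z_\theta\|^2/4-F_\theta(0)$.

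**Lemma 7.1.** *Let $P:\mathbb R^{d-1}\to[0,C]$ be Lipschitz, and put*

$$\Delta(v,a)=\langle\mathbf n(v),v\rangle+P(v-\eta\mathbf n(v)+a)-P(v).$$

*There are $R>0$ and $\delta\in(0,1/2)$ with the following property. For every large $M$, set*

$$Q(w)=\frac{Mx}\eta+P(v),\qquad\Sigma=[(1-\delta)M,\ M-b]\times\mathcal H.$$

*Then there are an admissible loss with unique minimizer $w^*=(2b,0)$ and a rule $g$ such that:*

*(a) A step from $w\in\Sigma$ with error $a$ changes $Q$ by at least $1$ if $\|y\|>R$, and by at least $\Delta(v,a)-B-3\epsilon$ if $\|y\|\le R$.*

*(b) If $w_0=(M,0)$ and $T_B\le K$, there are $j<k\le K$ with $w_j,\dots,w_{k-1}\in\Sigma$ and $Q(w_k)-Q(w_j)\le-\delta M^2/(2\eta)$.*

#### 7.2.1 Intuition behind Lemma 7.1

We place the iterate at $x\approx M$, far from the minimizer, and tilt the level sets so that each step changes $x$ by about $\eta(\langle\mathbf n(v),v\rangle-b)/M$. The coordinate $x$ then records a running sum. Progress requires a small average of $\langle\mathbf n(v),v\rangle$ over a long period, so a few favorable errors do not help. The coordinate $h$ absorbs the part of the unit step that is not needed for $y$.

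#### 7.2.2 Proof of Lemma 7.1

*The loss.* For $x>0$, define

$$\Theta(w)=\sup_z\Big\{\frac Mx\big[\langle z,y\rangle+\epsilon|h|-bN(z)\big]+bN(z)-F(z)\Big\}.\tag{7}$$

Each term is a convex function divided by $x$, plus a constant, so $\Theta$ is quasi-convex. It is a finite convex function of $(y/x,|h|/x,1/x)$, so it is continuous. When $\theta=x/M\in[1/2,1]$, the supremum is attained at $z_\theta(y)$.

Put $t_0=-b\epsilon-F(0)-1$. Taking $z=0$ shows that $\Theta>t_0$ for $x\ge M/2$. On the ball $\|w-w^*\|\le B+\epsilon$, we have $0<x<3b$, and the bracket in (7) is at most $(\|v\|-b)N(z)\le-\epsilon^2$. So on this ball, for large $M$,

$$\Theta\le-\frac{M\epsilon^2}{3b}+\sup(bN-F)\le t_0.$$

Define

$$\varphi_1(w)=\min\{\|w-w^*\|,B\}+\epsilon\,\frac{(\Theta(w)-t_0)_+}{1+(\Theta(w)-t_0)_+}\qquad(x>0),$$

and let $\varphi_1=b$ for $x\le0$. The sublevel sets of $\varphi_1$ are balls at levels in $[0,B)$ and sublevel sets of $\Theta$ at levels in $[B,B+\epsilon)$. At higher levels they are $\{x>0\}$ or $\mathbb R^d$. Thus $\varphi_1$ is quasi-convex. It vanishes only at $w^*$, and $\varphi_1\le\|w-w^*\|$.

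Next let

$$\varphi_2(w)=\max\Big\{x-M+b,\ \frac{\|v\|-x+2b}{\sqrt2}\Big\}.$$

This function is convex and coercive, and it is at most $\|w-w^*\|$ when $M\ge3b$. It exceeds $b$ for $x\le b/2$, so $\varphi=\max\{\varphi_1,\varphi_2\}$ is continuous. Therefore $f=L\varphi^p$ is admissible, with unique minimizer $w^*$ and $f^*=0$. Also,

$$f>LB^p\quad\text{on }\{x\ge M/2\}.\tag{8}$$

*The rule.* Let $x\ge M/2$. If $\varphi_2>\varphi_1$, take the gradient of an active term of $\varphi_2$, which is $(1,0)$ or $(-1,v/\|v\|)/\sqrt2$. Otherwise $x<M$, and with $\theta=x/M$ we take

$$g(w)=\frac{(-\chi_\theta(v)/x,\ \mathbf n_\theta(v))}{\sqrt{1+\chi_\theta(v)^2/x^2}}.\tag{9}$$

By Danskin's theorem, this is the normalized gradient of $\Theta$, taken one-sidedly at $h=0$.

To verify that (9) is a quasi-subgradient, suppose $f(w')<f(w)$. Then $x'>0$ and $\Theta(w')<\Theta(w)$. Using $z=z_\theta(y)$ in (7) at $w'$ gives

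$$\frac{\langle\mathbf n_\theta(v),v'\rangle-b}{x'}<\frac{\chi_\theta(v)}x,$$

which rearranges to $\langle g(w),w'-w\rangle<0$.

In all these cases, the $h$-component of $g$ is $\operatorname{sgn}h$ times a number in $[0,1]$. So the condition $v\in\mathcal H$ persists while $x\ge M/2$. For $x<M/2$, use any measurable choice of unit quasi-subgradients.

*Part (a).* By (6), choose $R$ so that $\chi_\theta\ge2(C+1)$ whenever $\|y\|>R$. The first term of $\varphi_2$ is inactive on $\Sigma$. If $\|y\|>R$, a step therefore increases $Mx/\eta$ either by $M/\sqrt2$ or by

$$\frac{M\chi_\theta}{\sqrt{x^2+\chi_\theta^2}}\ge\frac{\min\{\chi_\theta,M\}}{\sqrt2}.$$

Both amounts are at least $C+1$ for large $M$, while $P$ decreases by at most $C$.

If $\|y\|\le R$ and $M$ is large, then $\varphi_2\le0$ and (9) applies. As $\delta\to0$ and $M\to\infty$, the change in $Mx/\eta$ tends to $\langle\mathbf n(v),v\rangle-b$, and the $v$-component of $g$ tends to $\mathbf n(v)$. Both limits are uniform on this part of $\Sigma$. Since $P$ is Lipschitz, we can fix $\delta$ so that, for all large $M$ and all $a$, the change in $Q$ is at least $\Delta(v,a)-b-\epsilon$. This proves (a).

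*Part (b).* By (8), there is a first $k\le K$ with $x_k<(1-\delta)M$. Let $j-1$ be the last earlier time with $x_{j-1}>M-b$. A step changes $x$ by at most $\eta$, so $x_j>M-b-\eta$. For large $M$ we therefore have $j<k$ and $w_j,\dots,w_{k-1}\in\Sigma$, and

$$Q(w_k)-Q(w_j)\le-\frac M\eta(\delta M-b-\eta)+C\le-\frac{\delta M^2}{2\eta}.\qquad∎$$

### 7.3 Proof of the lower bound in Theorem 4.1

Choose a certificate $W$ on $\mathbb R^{d-2}$ of value $\gamma\ge0$ such that $4\epsilon:=\eta/2+\gamma-B>0$.

We may assume $W\ge0$. To see this, let $W_0=\min_{\|z\|\le\gamma}W(z)-\gamma$. Then $W_0+\gamma\le\max\{W(z),W_0\}+\|z\|$ for every $z$. Hence $\max\{W,W_0\}-W_0$ is again a certificate of value $\gamma$.

In the notation of Section 7.2, consider the Moreau envelope

$$\Psi(v)=\min_z\Big\{\frac{\|v-(z,0)\|^2}{2\eta}+W(z)+N(z)\Big\}.$$

The minimum is attained at $z=z_1(y)$. Let $u=y-\eta z/N(z)$, which is the $y$-component of $v-\eta\mathbf n(v)$. The optimality condition says that $u$ is a subgradient of the convex function $\frac12\|\cdot\|^2+\eta W$ at $z$. Thus $z$ also minimizes $\|u-\cdot\|^2/(2\eta)+W$. By (3), for every $z'$ and every $a\in A$,

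$$\begin{aligned}\frac{\|u+a-z'\|^2}{2\eta}+W(z')+N(z')&\ge\frac{\|u-(z'-a)\|^2}{2\eta}+W(z'-a)+\gamma\\&\ge\frac{\|u-z\|^2}{2\eta}+W(z)+\gamma.\end{aligned}$$

Put $v'=v-\eta\mathbf n(v)+a$. Minimizing over $z'$ and adding the term in $h$ gives

$$\begin{aligned}\Psi(v')&\ge\frac{\|v-(z,0)-\eta\mathbf n(v)\|^2}{2\eta}+W(z)+\gamma\\&=\Psi(v)-\langle\mathbf n(v),v\rangle+\frac\eta2+\gamma-\frac{\epsilon^2}{N(z)}.\end{aligned}$$

Since $N\ge\epsilon$, we obtain

$$\Psi(v')\ge\Psi(v)-\lambda(v),\qquad\lambda(v):=\langle\mathbf n(v),v\rangle-B-3\epsilon.$$

By (6), the set $\{v\in\mathcal H:\lambda(v)<0\}$ is bounded. Choose $C>0$ that bounds $\Psi-\lambda$ on this set, and let $P=\min\{\Psi,C\}$. The function $\sqrt\Psi$ is an infimum of $(2\eta)^{-1/2}$-Lipschitz functions, so $P$ is Lipschitz. For $v\in\mathcal H$,

$$P(v')\ge\min\{\Psi(v)-\lambda(v),\,C\}\ge P(v)-\lambda(v).$$

The last inequality is immediate when $\lambda(v)\ge0$, and it follows from the choice of $C$ otherwise.

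Thus $\Delta(v,a)\ge B+3\epsilon$ on $\mathcal H\times A$. By Lemma 7.1(a), no step from $\Sigma$ decreases $Q$. By Lemma 7.1(b), $T_B=\infty$ for every sequence of errors in $A$. ∎

### 7.4 Proof of Theorem 4.2

In Section 7.2, take $W=0$ and $\epsilon=(\Gamma_0-B)/5$. Then $z=z_1(y)$ solves $y=z+\eta z/N(z)$. It is a nonnegative multiple of $y$ with $\|z\|\ge\|y\|-\eta$. Hence $\langle\mathbf n(v),v\rangle\ge0$ everywhere, and $\langle\mathbf n(v),v\rangle\ge\|v\|/2$ for all large $v\in\mathcal H$.

For a parameter $\rho>0$, let

$$P(v)=\frac{\rho^2}\eta\big(1-e^{-q/2}\big),\qquad q=\frac{\|v\|^2}{\rho^2}.$$

The gradient of $P$ is $e^{-q/2}v/\eta$. The smallest eigenvalue of its Hessian is $(1-q)e^{-q/2}/\eta\ge-1/\eta$. The step $-\eta\mathbf n(v)+\xi$ is bounded, with mean $-\eta\mathbf n(v)$ and second moment $2\eta\Gamma_0$. Taylor's formula gives

$$\mathbb E\,\Delta(v,\xi)\ge\langle\mathbf n(v),v\rangle\big(1-e^{-q/2}\big)+\kappa(v)\Gamma_0,$$

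where $\kappa(v)\ge-1$ is the minimum of $(1-q)e^{-q/2}$ over the ball of radius $\eta+\max_{a\in A}\|a\|$ around $v$.

Let $\rho\to\infty$. For $\|v\|\le\rho^{3/4}$, we have $\kappa(v)\to1$ uniformly. For the remaining $v\in\mathcal H$, the first term is at least $\frac12\rho^{3/4}(1-e^{-1/(2\sqrt\rho)})$, which tends to infinity. We can thus fix $\rho$ so that $\mathbb E\,\Delta(v,\xi)\ge\Gamma_0-\epsilon=B+4\epsilon$ on $\mathcal H$.

Apply Lemma 7.1. Put $Y_k=\Delta(v_k,\xi_k)-B-3\epsilon$ if $w_k\in\Sigma$ and $\|y_k\|\le R$, and put $Y_k=1$ otherwise. These variables are bounded independently of $M$, and $\mathbb E[Y_k\mid\mathcal F_k]\ge\min\{1,\epsilon\}$. So there is $\alpha>0$, independent of $M$, with $\mathbb E[e^{-\alpha Y_k}\mid\mathcal F_k]\le1$.

If $T_B\le K$, the lemma gives $j<k\le K$ with $Y_j+\dots+Y_{k-1}\le-\delta M^2/(2\eta)$. For each fixed $j$, the maximal inequality for nonnegative supermartingales bounds the probability that such a $k$ exists by $e^{-\alpha\delta M^2/(2\eta)}$. Summing over $j<K$ proves the theorem. ∎

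### 7.5 Proof of Theorem 4.3

In terms of the convex function $G=\eta W+\|\cdot\|^2/2$, condition (3) reads

$$G(z)-G(z-a)-\langle z,a\rangle+\frac{\|a\|^2}2+\eta\|z\|\ge\eta\gamma.\tag{10}$$

The upper bound is (1), and the case $\sigma=0$ follows from Theorem 4.1. Let $\sigma>0$, $0<\alpha\le\eta$ and $J=\sigma^2/\alpha$. The centered law on $A=\{-\alpha,J\}\subset\mathbb R$ has variance $\sigma^2$. Put $\ell=\alpha+(\sigma^2+\alpha^2)/\eta$ and

$$G(z)=\Big(\ell+\frac{\alpha-J}2\Big)z+G_1(z),\qquad G_1(z)=J(z-\ell)_++\tfrac12(z-\ell)_+^2.$$

For both $a\in A$, the left side of (10) equals $\sigma^2/2+E$, where

$$E=G_1(z)-G_1(z-a)-a(z-\ell)+\eta|z|.$$

There are three cases.

- Let $a=J$. Then $G_1(z)-G_1(z-J)\ge J(z-\ell)$ on each of the ranges $z\le\ell$, $\ell\le z\le\ell+J$ and $z\ge\ell+J$. So $E\ge0$.
- Let $a=-\alpha$ and $z\le\ell-\alpha$. Then $E=\alpha(z-\ell)+\eta|z|\ge-\alpha\ell$.
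- Let $a=-\alpha$ and $z>\ell-\alpha$. Convexity gives $G_1(z+\alpha)-G_1(z)\le\alpha(J+z+\alpha-\ell)$. So $E\ge-\sigma^2-\alpha^2+\eta(\ell-\alpha)=0$.

Hence $\eta\beta\ge\sigma^2/2-\alpha\ell$, and $\alpha\ell\to0$ as $\alpha\to0$. Place this law on a line in $\mathbb R^d$ and apply Theorem 4.1.

It remains to split $\xi_k$ into the two errors. Using an independent coin, let $(r_k,s_k)=(0,\xi_k)$ with probability $d\sigma_s^2/\sigma^2$, and let $(r_k,s_k)=(-\xi_k/\eta,0)$ otherwise. These errors are centered and uncorrelated, and they have the prescribed second moments. ∎

### 7.6 Proof of Theorem 4.4

#### 7.6.1 Upper bound

By Carathéodory's theorem, there are $a_1,\dots,a_n\in A$ with $n\le d+1$ and convex weights $\pi_i$ such that $\sum_i\pi_ia_i=0$. Let $W$ be a certificate of value $\gamma$. Convolution with a smooth density supported in the ball of radius $\epsilon$ gives a smooth certificate of value $\gamma-\epsilon$. So we may assume that $W$ is smooth.

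Fix $\tau\in(0,1]$. Let $X_1,\dots,X_n$ be independent, each with an atom of mass $1-\tau$ at $0$ and density $1$ on $(0,\tau)$. Their mean is $\tau^2/2$ and their variance is $\nu=\tau^3/3-\tau^4/4$. Put

$$Z=\sum_j\Big(X_j-\frac{\tau^2}2\Big)a_j,\qquad Z_i=Z-X_ia_i.$$

Integrating over $X_i$ gives

$$\mathbb E\langle\nabla W(Z),a_i\rangle=\mathbb E\big[(1-\tau)\langle\nabla W(Z_i),a_i\rangle+W(Z_i+\tau a_i)-W(Z_i)\big].$$

Condition (3) and the convexity of $W+\|\cdot\|^2/(2\eta)$ give

$$\begin{aligned}W(Z_i+\tau a_i)&\ge W(Z_i-(1-\tau)a_i)+\gamma-\|Z_i+\tau a_i\|,\\W(Z_i-(1-\tau)a_i)&\ge W(Z_i)-(1-\tau)\langle\nabla W(Z_i),a_i\rangle-\frac{(1-\tau)^2S^2}{2\eta}.\end{aligned}$$

By independence, $\mathbb E\|Z_i+\tau a_i\|^2\le S^2[d\nu+(\tau-\tau^2/2)^2]$. Therefore

$$\mathbb E\langle\nabla W(Z),a_i\rangle\ge\gamma-S\sqrt{d\nu+(\tau-\tau^2/2)^2}-\frac{(1-\tau)^2S^2}{2\eta}.$$

The left sides average to zero with the weights $\pi_i$. By concavity of the square root,

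$$\frac{\beta}{S\sqrt d}\le\sqrt\nu+\frac{(1-\tau)^2}{2t}+\frac{(\tau-\tau^2/2)^2}{2d\sqrt\nu}.\tag{11}$$

If $t\le1/\sqrt3$, take $\tau=1$. The right side is then $(1+\frac3{2d})\Phi(t)$.

If $t\ge1/\sqrt3$, take $\tau=4/[3(1+t^2)]$. Then $\sqrt\nu=\tau^2t/2$, and the first two terms of (11) sum to $(1-2\tau/3)/(2t)=\Phi(t)$. The third term is $(1-\tau/2)^2/(dt)$. It is at most $2\Phi(t)/d$, because $(1-\tau/2)^2\le1-2\tau/3$. Theorem 4.1 now gives the upper bound.

#### 7.6.2 Lower bound

We use errors that are uniform on the vertices of a regular simplex.

**Lemma 7.2.** *Let $A=\{J(e_i-\mathbf 1/n):1\le i\le n\}\subset\mathbb R^n$, where $J>0$. Let $c_1\ge\dots\ge c_n\ge0$ sum to $1$ and satisfy $\|c-\mathbf 1/n\|\le\eta/J$. Then*

$$\beta(A,\eta)\ge\frac{J^2}\eta\sum_{j=1}^nc_j\Big(\frac12-\frac{j-1/2}n\Big).$$

*Proof.* Scaling $A$ and $\eta$ by a common factor scales $\beta$ by that factor, so assume $J=1$. Write $z_{(1)}\ge\dots\ge z_{(n)}$ for the sorted coordinates of $z$. Put $q_j=\sum_{l>j}c_l$ for $0\le j\le n$ and $\psi(u)=\sum_{r=1}^\infty(u-r)_+$. Define

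$$G(z)=\sum_{j=1}^nq_jz_{(j)}+\frac1n\sum_{j,l=1}^n\psi(z_j-z_l).$$

This function is convex, because $q_j$ is nonincreasing and $\psi$ is convex. We claim that

$$G(z)-G(z-e_i)\ge z_i-\sum_jc_jz_{(j)}.\tag{12}$$

Neither side changes when a constant is added to all coordinates, so assume $z_i=1$. Let $I(u)$ be the number of coordinates of $z$ that exceed $u$.

As the $i$-th coordinate moves from $1$ to $0$, its rank at height $u$ is $I(u)$ for almost every $u$. The first sum in $G$ therefore decreases by $\int_0^1q_{I(u)}\,du$. Since $\psi(u)-\psi(u-1)=(u-1)_+$, the second term decreases by

$$\frac1n\sum_l\big[(-z_l)_+-(z_l-1)_+\big]=\int_{-\infty}^0\Big(1-\frac{I(u)}n\Big)du-\int_1^\infty\frac{I(u)}n\,du.$$

The right side of (12) is

$$\sum_jc_j(1-z_{(j)})=\int_{-\infty}^1q_{I(u)}\,du-\int_1^\infty(1-q_{I(u)})\,du.$$

So the left side minus the right side is the integral of $1-I(u)/n-q_{I(u)}$ over $\mathbb R\setminus[0,1]$. This integrand is nonnegative because $c$ is nonincreasing. This proves (12).

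Now restrict $G$ to the hyperplane $\sum_jz_j=0$, and let $a=e_i-\mathbf 1/n$. There we have

$$\langle z,a\rangle=z_i,\qquad\sum_jc_jz_{(j)}\le\eta\|z\|,\qquad G(z-a)=G(z-e_i)+\frac1n\sum_j(j-1)c_j.$$

Together with (12) and $\|a\|^2=(n-1)/n$, this gives (10) with

$$\eta\gamma=\frac{n-1}{2n}-\frac1n\sum_j(j-1)c_j,$$

which is the stated value. ∎

The lower bound of Theorem 4.4 follows from $\beta\ge0$ when $d\le4$, so let $d\ge5$. Take $n=d-1$ and $J=S\sqrt{n/(n-1)}$. The uniform law on $A$ is centered, its atoms have norm $S$, and they span a subspace of dimension $d-2$. Put $t'=\eta\sqrt{d-2}/S\le t$, so that $\eta/J=t'/\sqrt n$.

Define a nonincreasing probability density on $[0,1]$ by

$$\omega(u)=\begin{cases}1+\sqrt{12}\,t'\,(1/2-u),&t'\le1/\sqrt3,\\[1mm]2(\tau-u)_+/\tau^2\ \text{ with }\tau=4/[3(1+t'^2)],&t'>1/\sqrt3.\end{cases}$$

In both cases, direct computation gives

$$\int_0^1(\omega-1)^2=t'^2,\qquad\int_0^1\Big(\frac12-u\Big)\omega(u)\,du=t'\Phi(t'),\qquad1-\omega(1)\le6t'\Phi(t').$$

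Let $c_j$ be the integral of $\omega$ over $[(j-1)/n,\,j/n]$. The Cauchy–Schwarz inequality gives $\|c-\mathbf 1/n\|\le t'/\sqrt n$, so Lemma 7.2 applies.

The sum in the lemma is the second integral above with $u$ replaced by the midpoint of its interval in the factor $1/2-u$. This replacement does not affect the contribution of the constant $\omega(1)$. It changes that of $\omega-\omega(1)\ge0$ by at most $(1-\omega(1))/(2n)$. Hence

$$\beta\ge\frac{J^2}\eta\Big(1-\frac3n\Big)t'\Phi(t')=S\,\frac{d-4}{\sqrt{d-2}}\,\Phi(t')\ge\Big(1-\frac4d\Big)S\sqrt d\,\Phi(t).$$

The equality in Theorem 4.1 completes the proof. ∎

### 7.7 Proof of Theorem 4.5

The support contains a point $a$ with $\|a\|\le\sigma$, and by symmetry it contains $-a$. Add (3) at $z=a/2$ with error $a$ to (3) at $z=-a/2$ with error $-a$. This gives $2\gamma\le\|a\|$. Together with $\beta\le\sigma^2/(2\eta)$ and Theorem 4.1, it proves the upper bound.

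For the lower bound we may assume $\sigma>0$. Apply Lemma 7.2 with

$$n=2,\qquad J=\sqrt2\,\sigma,\qquad c=\Big(\frac12+\zeta,\ \frac12-\zeta\Big),\qquad\zeta=\min\Big\{\frac12,\frac\eta{2\sigma}\Big\}.$$

The two atoms are opposite and have norm $\sigma$, and the lemma gives

$$\beta\ge\frac{\sigma^2\zeta}\eta=\min\Big\{\frac{\sigma^2}{2\eta},\frac\sigma2\Big\}.$$

The uniform law on these atoms has two exact directions, so Theorem 4.1 shows that it attains the bound. ∎
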